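# AlignCut: A Square-Root Law for the Spatial-Temporal Normalized Cut under Byzantine Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of approximating the *spatial-temporal normalized cut*, the objective that FedCut uses to group Byzantine colluders in federated learning. The problem asks for one partition of $K$ clients into $c$ groups that minimizes the average normalized cut over a sequence of Gaussian similarity graphs. Suppose that every graph has a constant eigengap at $c$. For $c=2$ we give a polynomial-time approximation with sublogarithmic ratio. For every fixed $c\ge3$, ratio $K^{1-\varepsilon}$ is NP-hard, so no efficiently computable spectrum satisfies a Cheeger inequality for the objective unless P = NP. Positive semidefiniteness of the kernel nevertheless yields ratio $O(r)$ in time $\exp(\tilde O(\sqrt{K/r}))$. Under the Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors. Without the eigengap, the same law holds for two groups that remain communities in every iteration. For three groups, any ratio $o(K)$ then needs nearly exponential time, even with five iterations.

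## 1 Introduction

Byzantine clients can derail federated learning by uploading arbitrary updates [2], and effective defenses often rely on the history of each client [3], [4]. Gu, Fan, Tang and Yang [1] express this idea through graphs. Each iteration produces a Gaussian similarity graph on the clients, called a *snapshot*. The server seeks one partition with a small normalized cut (Ncut) on average over the snapshots. Their method, FedCut, reads the number $c$ of groups from an eigengap and applies spectral clustering to the average of the normalized adjacency matrices.

Proposition 2 of [1] asserts that this method minimizes the average Ncut. Exact minimization is already NP-hard for one general graph [5], so the substantive question concerns approximation. For one graph, spectral methods have Cheeger guarantees, and a constant eigengap gives a constant ratio [6]–[8]. We ask how much of this survives over many iterations.

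Two difficulties arise because colluders control their own degrees. First, a different part of a group can carry most of its volume in each iteration. Every snapshot may then be easy to cluster while the correspondence between snapshots stays hidden. Second, the price of cutting an edge depends on the volumes of the groups it joins, and these volumes change over time.

We make three contributions, summarized in Table 1.

- We show that both difficulties cause strong inapproximability. The first gives hardness $K^{1-\varepsilon}$ even with an eigengap in every snapshot. The second gives hardness $\Omega(K)$ with only $c+2$ snapshots (Sect. 4).
- We give an algorithm, AlignCut, whose running time matches the first lower bound up to logarithmic factors in the exponent. It uses the kernel structure to align the snapshots through about $\sqrt{K/r}$ clients (Sects. 5 and 6.1).
- For two groups, we give a polynomial-time algorithm under the eigengap and a subexponential algorithm without it (Sect. 6.2).

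**Table 1.** Time needed for ratio $r=K^\theta$, with $0<\theta<1$, fixed $c$, and polynomially many snapshots. Lower bounds assume the Exponential Time Hypothesis.

| | Eigengap at $c$ in every snapshot | No eigengap assumed |
|---|---|---|
| $c=2$ | polynomial (Thm. 4) | $\exp(\tilde\Theta(\sqrt{K/r}))$ against persistent cuts (Thms. 1, 5) |
| $c\ge3$ | $\exp(\tilde\Theta(\sqrt{K/r}))$ (Thms. 1, 3) | $\exp(\tilde\Theta(K))$ (Thm. 2, exhaustive search) |

## 2 Related Work

**Normalized cut of one graph.** The objective is due to Shi and Malik [5]. Lee, Oveis Gharan and Trevisan [6] proved higher-order Cheeger inequalities, and Li [7] recently obtained the sharp form. Kwok et al. [8] obtained constant ratios for fixed $c$ under an eigengap. Our treatment of a single snapshot follows the structure theorem of Peng, Sun and Zanetti [9] and the stability argument of Meilă [10]. We claim no novelty for that step.

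**Multilayer and temporal graphs.** Sums and means of normalized Laplacians are standard in multilayer clustering [11], [12]. Zhou and Burges [13] mix the layers before normalizing, which produces a single graph. Silva, Singh and Swami [14] and Froyland, Kalia and Koltai [15] let the partition change over time and divide a total cut by a total size. The objective of [1] keeps a separate denominator for every snapshot. We know of no earlier guarantee for it that avoids a loss proportional to the variation of the degrees.

**Approximation and hardness techniques.** Trade-offs between time and ratio are known for problems such as independent set [16]. Our algorithms use exhaustive sampling [17], shared exponential clocks [18], the algorithm of Agarwal et al. for Min 2CNF Deletion [19], and Räcke's trees [20]. The exact-cover step in Theorem 2 is close to Ene and Vondrák's hardness proof for submodular cost allocation [21].

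## 3 Preliminary

### 3.1 Spatial-Temporal Ncut

Let $V$ be a set of $K>c\ge2$ clients. A snapshot is a symmetric nonnegative matrix $A^t$, $t\in[T]$, with positive degrees $d_v^t=\sum_uA^t_{uv}$. Write $A^t(S,S')=\sum_{u\in S,v\in S'}A^t_{uv}$ and

$$W^t(S)=A^t(S,V\setminus S),\qquad \mathrm{Vol}^t(S)=A^t(S,V),\qquad \phi_t(S)=\frac{W^t(S)}{\mathrm{Vol}^t(S)}\le1 .$$

**Definition 1** ([1], up to scaling). For a partition $\mathcal B=(B_1,\dots,B_c)$ into nonempty parts, let

$$N_t(\mathcal B)=\sum_{i=1}^c\phi_t(B_i),\qquad N(\mathcal B)=\frac1T\sum_{t=1}^TN_t(\mathcal B),\qquad \mathrm{OPT}=\min_{\mathcal B}N(\mathcal B).$$

The partition is *persistent* if $\phi_t(B_i)\le1/2$ for all $t$ and $i$.

### 3.2 Kernels and Eigengaps

A snapshot is *Gaussian* if $A_{uv}=\exp(-\|\mathbf g_u-\mathbf g_v\|^2/2\sigma^2)$ for some updates $\mathbf g_v$. Our lower bounds use Gaussian snapshots. Our algorithms need at most the following weaker property.

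**Assumption 1** (Kernel). Every $A^t$ is positive semidefinite with unit diagonal.

Such a matrix is the Gram matrix of unit vectors. Hence $1\le d^t_v\le K$, and Cauchy–Schwarz gives

$$A^t(v,S)\le\sqrt{A^t(S,S)}\qquad(v\in V,\ S\subseteq V).\tag{1}$$

Let $D_t=\mathrm{diag}(d^t)$, and let $\lambda_1^t\le\lambda_2^t\le\cdots$ be the eigenvalues of $I-D_t^{-1/2}A^tD_t^{-1/2}$.

**Assumption 2** (Eigengap). For some $\gamma\in(0,1]$, we have $\lambda^t_{c+1}\ge\gamma$ for all $t$.

### 3.3 Computation Model

The input is the list of snapshots, and $c$ is fixed. We treat eigendecomposition and sampling as exact. Randomized algorithms succeed with probability at least $1/2$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(KT)$. The Exponential Time Hypothesis (ETH) is used in its randomized form: 3SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ [22].

## 4 Hard Cases Caused by Byzantine Colluders

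Partition the clients into *blocks* and give each block $X$ a number $\eta_X\in(0,1)$. Let all members of $X$ upload $\sigma\sqrt{2\ln(1/\eta_X)}\,\mathbf e_X$, where the $\mathbf e_X$ are orthonormal. The resulting Gaussian snapshot has similarity $1$ inside a block and $\eta_X\eta_Y$ between blocks $X$ and $Y$. All our hard instances have this form.

### 4.1 Colluders Who Take Turns

Let $\mathcal H$ be an $h$-uniform hypergraph on $n$ nodes. Let $\mathrm{miss}(\mathcal H)$ be the minimum, over $c$-colorings of the nodes, of the fraction of edges on which some color is absent.

Split the clients into teams $X_1,\dots,X_n$, each of size at least $m>\sqrt K$. Create one snapshot for each edge $e$. Each team $X_j$ with $j\in e$ is a block with $\eta=\sqrt K/|X_j|$. Every other client is a singleton block with $\eta=1/\sqrt K$.

**Proposition 1.** *These snapshots have the following properties.*

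1. *Every snapshot has $\lambda_{h+1}\ge1/(h+2)$.*
2. *$\mathrm{OPT}\ge\mathrm{miss}(\mathcal H)/(2h+4)$.*
3. *If a coloring uses all colors on $e$, the corresponding partition of the clients has $N_e\le c(h+1)^2K/m^2$.*

**Theorem 1.** *Fix $c\ge2$. There is $\delta>0$ such that the following holds for $r=\rho K^\theta$, with any fixed $\rho\ge2$ and $\theta\in[0,1)$. For Gaussian snapshots with $T\le K$, it is NP-hard to distinguish between these cases:*

- *some persistent partition has $N\le\delta/r$;*
- *$\mathrm{OPT}\ge\delta$.*

*Under ETH, distinguishing them requires time $\exp(\tilde\Omega(\sqrt{K/r}))$.*

*For $c\ge3$ the instances satisfy Assumption 2 with $\gamma=1/(c+2)$. For $c=2$ they satisfy $\lambda_4^t\ge1/5$. For $c\ge4$ and any fixed $\alpha\in(0,1)$, one may also require that a fixed set of at least $(1-\alpha)K$ benign clients upload identical updates in each iteration.*

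**Remark 1.** Unless P = NP, no polynomial-time computable quantity $\lambda$ satisfies $K^{-o(1)}\lambda\le\mathrm{OPT}\le K^{o(1)}\sqrt\lambda$. This includes the eigenvalues of the averaged Laplacian. Thus Proposition 2 of [1] has no approximate version with ratio $K^{1-\varepsilon}$. Its proof represents a partition by the same matrix in all snapshots, whereas the required columns $D_t^{1/2}\mathbf 1_{B_i}/\sqrt{\mathrm{Vol}^t(B_i)}$ depend on $t$.

### 4.2 Snapshots without an Eigengap

**Theorem 2.** *Fix $c\ge3$. There are $C,\delta>0$ such that, for $T=c+2$ Gaussian snapshots, it is NP-hard to distinguish $\mathrm{OPT}\le C/K$ from $\mathrm{OPT}\ge\delta$. Under ETH this requires time $\exp(\tilde\Omega(K))$.*

All proofs are given in the Appendix.

## 5 AlignCut: Aligning Snapshots through Shared Representatives

AlignCut clusters each snapshot, decides which clusters belong to the same group, and lets the snapshots vote.

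### 5.1 Clustering Each Snapshot

A *labeling* $\mathcal S=(S_1,\dots,S_c)$ is an ordered partition whose parts may be empty. Its discrepancy from an ordered partition $\mathcal C$ is

$$\Delta_t(\mathcal S,\mathcal C)=\sum_{i=1}^c\frac{\mathrm{Vol}^t(S_i\triangle C_i)}{\mathrm{Vol}^t(C_i)} .$$

This is a sum over clients. A client $v\in S_i\cap C_j$ with $i\ne j$ contributes $d^t_v\big(1/\mathrm{Vol}^t(C_i)+1/\mathrm{Vol}^t(C_j)\big)$.

**Proposition 2.** *Suppose Assumption 2 holds, and put $\Gamma=2^{11}c/\gamma^2$. In polynomial time one can compute partitions $\mathcal C^t$ such that every partition $\mathcal B$ satisfies*

$$N_t(\mathcal C^t)\le\Gamma N_t(\mathcal B),\qquad \psi_t(\mathcal B)\le\Gamma N_t(\mathcal B).$$

*Here $\psi_t(\mathcal S)$ is the minimum of $\min\{1,\Delta_t(\mathcal S,\mathcal C^t)\}$ over the orderings of $\mathcal C^t$. Moreover, with $\Psi=\frac1T\sum_t\psi_t$, every labeling satisfies*

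$$N(\mathcal S)\le2\Gamma\,\mathrm{OPT}+c\,\Psi(\mathcal S).\tag{2}$$

Both on the left of (2) and in our outputs, a labeling with an empty part is replaced by an arbitrary partition.

### 5.2 Voting

**Proposition 3.** *Given $\mathcal T\subseteq[T]$ and an ordering of $\mathcal C^t$ for each $t\in\mathcal T$, the sum $\sum_{t\in\mathcal T}\min\{1,\Delta_t(\mathcal S,\mathcal C^t)\}$ can be minimized over labelings within a factor $2c$ in polynomial time.*

### 5.3 Choosing Representatives

It remains to find the orderings. Fix $1\le r\le K$. For a cluster $C$ of $\mathcal C^t$, define a probability distribution on $C$ by

$$p_{t,C}(v)=\begin{cases}A^t(v,C)/A^t(C,C)&\text{if }A^t(C,C)\ge r|C|,\\[2pt] 1/|C|&\text{otherwise.}\end{cases}$$

By (1), the first distribution cannot concentrate on a few clients. Sampling all clusters with the same randomness therefore makes them reuse representatives.

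**Algorithm 1: AlignCut**

1. Compute the partitions $\mathcal C^t$ of Proposition 2.
2. Draw an independent rate-one exponential variable $E_v$ for each client.
3. Represent each cluster $C$ of each $\mathcal C^t$ by the client $v\in C$ minimizing $E_v/p_{t,C}(v)$.
4. For every $H\subseteq V$ with $|H|\le16c\sqrt{K/r}\,\ln(8cT)$, and every map $H\to[c]$:
   - Let $\mathcal T$ contain the snapshots whose $c$ representatives lie in $H$ and have distinct labels.
   - Order their clusters by these labels and apply Proposition 3.
5. Return the candidate with the smallest $N$.

## 6 Approximation Analysis

### 6.1 Any Fixed Number of Groups

**Theorem 3.** *Under Assumptions 1 and 2, for every $1\le r\le K$, AlignCut returns a partition with*

$$N\le O(c^4r/\gamma^2)\cdot\mathrm{OPT}$$

*in time $\exp\big(O(\sqrt{K/r}\,\log K\,\log(2T))\big)$.*

**Remark 2.** For $c\ge3$, Theorems 1 and 3 determine the exponent of the running time up to logarithmic factors. This holds for every sufficiently large constant ratio and every ratio $K^\theta$ with $0<\theta<1$. For bounded $T$, trying all $(c!)^T$ orderings gives a constant ratio in polynomial time under Assumption 2 alone. Theorem 2 shows that the eigengap is needed for this.

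### 6.2 Two Groups

**Theorem 4.** *Let $c=2$. Under Assumption 2 alone, there is a randomized polynomial-time algorithm with ratio $O(\gamma^{-2}\sqrt{\log(K+T)})$.*

**Remark 3.** The degrees may vary arbitrarily in Theorem 4. By Theorem 1, its condition on $\lambda_3^t$ cannot be replaced by the same condition on $\lambda_4^t$.

**Theorem 5.** *Let $c=2$, let Assumption 1 hold, and let $1\le r\le K$. A randomized algorithm running in time $\exp\big(O(\sqrt{K/r}\,\log K\,\log(KT))\big)$ returns a partition with*

$$N\le O(r\log K)\cdot\min\{N(\mathcal B):\mathcal B\text{ persistent}\}.$$

## 7 Discussion and Conclusion

Under an eigengap, the difficulty of the spatial-temporal Ncut lies in matching clusters across iterations. For two groups this matching is a 2CNF problem, and for three it contains graph coloring. On kernel graphs a team needs about $\sqrt{rK}$ members to outweigh the background by a factor $r$. Colluders can therefore encode about $\sqrt{K/r}$ variables, and AlignCut shows that guessing about this many labels suffices.

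These results concern the optimization problem in the worst case. They do not address model accuracy, and they do not say that a tight benign majority is hard to recognize. A polynomial-time guarantee for many groups needs a further assumption, such as stable degrees, or a different objective.

One case remains open. Theorem 5 competes only with persistent partitions, and we do not know whether that restriction can be removed.

## Appendix: Proofs

The lower bounds start from Dinur's quasi-linear PCP theorem [23], combined with the standard linear-size gadget reductions [24]–[26].

**Lemma A.1** (known). *There are constants $\delta_0>0$ and $q$ such that 3SAT reduces in polynomial time, with a polylogarithmic factor increase in size, to each problem below. In each, one must distinguish satisfiable instances from instances in which every assignment violates at least a $\delta_0$ fraction of the constraints.*

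- *(a) Two-coloring a 3-uniform hypergraph with no monochromatic edge.*
- *(b) Properly three-coloring a graph.*
- *(c) Satisfying constraints of the form "exactly one of these three literals is true", where every variable occurs between $1$ and $q$ times.*

Under ETH, instances of size $n$ therefore need time $\exp(n/\mathrm{polylog}\,n)$.

### A.1 Proof of Proposition 1

Fix an edge $e$ and call its $h$ teams *active*. Let $\eta_v$ and $s_v$ be the parameter and the size of the block containing $v$. Then $\sum_v\eta_v\le(h+1)\sqrt K$.

A singleton has degree at most $h+2$. A member of an active team $X$ has degree at most $|X|+(h+1)K/|X|\le(h+2)|X|$. In both cases,

$$d_v\le(h+2)s_v.\tag{3}$$

The similarity between a singleton and a member of an active team $X$ is $1/|X|$.

*Part 1.* Suppose $f$ sums to zero on each active team. Consider the energy $\mathcal E(f)=\frac12\sum_{u,v}A_{uv}(f_u-f_v)^2$. The edges inside an active team $X$ contribute $|X|\sum_{v\in X}f_v^2$. The edges from a singleton $u$ to $X$ contribute $|X|^{-1}\sum_{v\in X}(f_u-f_v)^2\ge f_u^2$. By (3),

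$$\mathcal E(f)\ge\sum_vs_vf_v^2\ge\frac1{h+2}\sum_vd_vf_v^2 .$$

These functions form a subspace of codimension $h$, so the min–max principle proves the claim.

*Part 2.* Given a partition $\mathcal B$, give node $j$ color $i$ if $B_i$ contains more than half of $X_j$. Color the remaining nodes arbitrarily.

If color $i$ is absent from $e$, at least half of each active team lies outside $B_i$. Every $v\in B_i$ then has $A(v,V\setminus B_i)\ge s_v/2$. By (3), $\phi_e(B_i)\ge1/(2h+4)$. Averaging over $e$ proves the claim.

*Part 3.* No block is split, so $W(B_i)\le(\sum_v\eta_v)^2\le(h+1)^2K$. Each part contains an active team and hence has volume at least $m^2$. ∎

### A.2 Proof of Theorem 1

For $c=2$, take the hypergraph of Lemma A.1(a), so that $h=3$.

For $c\ge3$, take the graph of Lemma A.1(b). Extend each edge by one private node and by $c-3$ nodes common to all edges, so that $h=c$. A proper three-coloring extends to a coloring with all $c$ colors on every edge. Conversely, if the common nodes repeat a color, every edge misses a color. If they do not, an edge can contain all colors only when its two original endpoints receive different colors among the remaining three.

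In both constructions $\mathrm{miss}(\mathcal H)=0$ for satisfiable inputs, and $\mathrm{miss}(\mathcal H)\ge\delta_0$ otherwise. Add isolated nodes so that the number $n$ of nodes is at least the number of edges.

Put $\delta=\delta_0/(2h+4)$. Take $\alpha=1/2$ if it is not prescribed. For a large constant $C_0$, let

$$K=\big\lceil(C_0n^2)^{1/(1-\theta)}\big\rceil,\qquad m=\lfloor\alpha K/n\rfloor .$$

Give $m$ clients to all teams but one, and give the remaining clients to the last team. For $c\ge4$, let the last team be a common node. It is then a single block of size at least $(1-\alpha)K$ in every snapshot.

We have

$$\frac K{m^2}\le\frac{4n^2}{\alpha^2K}\le\frac4{\alpha^2C_0K^\theta}.$$

For large $C_0$, this gives $m>\sqrt K$. For satisfiable inputs, Part 3 of Proposition 1 then gives $N_e\le\delta/r\le1/2$ in every snapshot. For unsatisfiable inputs, Part 2 gives $\mathrm{OPT}\ge\delta$. Part 1 gives the eigenvalue bounds.

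The matrix entries are rational, the reduction takes polynomial time, and $\sqrt{K/r}=\Theta(n)$. Both lower bounds follow. ∎

### A.3 Proof of Theorem 2

**An exact-cover instance.** Take an instance of Lemma A.1(c) with $M$ constraints. Create a *switch* $(\ell,i)$ for every literal $\ell$ and every index $i\in\{1,2,3\}$. Create the following *items*, each a set of switches with distinct indices:

- the item $\{(\ell_1,1),(\ell_2,2),(\ell_3,3)\}$ for every constraint $(\ell_1,\ell_2,\ell_3)$;
- the item $\{(x,i),(\bar x,j)\}$ for every variable $x$ and all $i\ne j$.

There are $m\le19M$ items, and each switch belongs to at most $q+2$ of them. An on/off setting *serves* an item if exactly one of its switches is on.

The six items of $x$ form a cycle through its six switches. They are all served exactly when the switches $(x,i)$ share one state and the switches $(\bar x,j)$ have the other. Hence a satisfying assignment serves all items. Conversely, a setting with $u$ unserved items gives an assignment violating at most $qu$ constraints. In the unsatisfiable case, every setting therefore leaves at least $\delta_0m/(19q)$ items unserved.

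**The snapshots.** The clients are the items together with sets $X_i,Y_i$ of size $m$ for $i\in[c]$. Thus $K=(2c+1)m$. Put $Z_i=X_i\cup Y_i$, and fix bijections $y_i$ from the items to $Y_i$. Every block has $\eta=1/K$. Clients not mentioned below are singletons.

- Snapshot $0$ has blocks $Z_1,\dots,Z_c$.
- Snapshot $*$ has blocks $X_1,\dots,X_c$ and the pairs $\{v,y_1(v)\}$ for all items $v$.
- Snapshot $i\in[c]$ has three kinds of blocks. These are the sets $X_j$ with $j\ne i$; for each switch of index $i$, the set of items containing it; and the pair $\{v,y_{i+1}(v)\}$ for each item $v$ with no switch of index $i$. Here $y_{c+1}=y_1$.

Edges between different blocks have weight $K^{-2}$ and contribute at most $1$ to any cut.

**Satisfiable case.** Let $B_i$ consist of $Z_i$ and the items whose on-switch has index $i$. In snapshot $i$, this set splits no block, so $\phi_i(B_i)\le1/(2m)$. In every other snapshot it has volume at least $m^2$ and splits only blocks of size at most $q+2$. Hence $N=O(1/K)$.

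**Unsatisfiable case.** Suppose a partition has $\phi_t(B_i)\le\varepsilon/2$ for all $t,i$, where $\varepsilon\le1/20$. Delete all edges between different blocks. Cuts do not grow and volumes at most halve, so all conductances are now at most $\varepsilon$.

Say that a part $B$ *owns* a block if it contains more than half of it. The volume of $B$ in blocks it does not own is at most $2W(B)\le2\varepsilon\,\mathrm{Vol}(B)$. Therefore

$$\mathrm{Vol}(B)\le2\cdot(\text{volume of }B\text{ in the blocks it owns}).\tag{4}$$

First, every part owns some $Z_j$ in snapshot $0$. Otherwise (4) bounds its volume by $2m$, and its volume in the $Z_j$ is at most $4\varepsilon m$. Each member of a $Z_j$ has degree $2m$, so the part contains only items. Its conductance in snapshot $*$ is then $1/2$, a contradiction. As there are $c$ parts and $c$ sets $Z_j$, we may relabel so that $B_i$ owns $Z_i$ and no other $Z_j$.

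Second, in snapshot $0$ we have $\mathrm{Vol}(B_i)\le10m^2$ by (4), and $W(B_i)\ge m|Z_i\setminus B_i|$. Hence

$$|Z_i\setminus B_i|\le10\varepsilon m\le m/2 .$$

Third, it follows that $B_i$ owns no $X_j$ in snapshot $i$. By (4), its cut there is at most $2\varepsilon(q+2)K$. A split block of size $s$ contributes at least $s/2$ to the cut. So at most $4\varepsilon(q+2)K$ clients lie in blocks of snapshot $i$ that $B_i$ splits.

Call an item $v$ *clean* if, for every $i$, its block in snapshot $i$ is not split by $B_i$ and $y_i(v)\in B_i$. All but $O(\varepsilon m)$ items are clean. Turn a switch of index $i$ on exactly when its block is contained in $B_i$.

A clean item $v\in B_i$ has a switch of index $i$, since otherwise $B_i$ would split $\{v,y_{i+1}(v)\}$. That switch is on. Its other switches are off because $v\notin B_j$ for $j\ne i$. Thus every clean item is served, which is impossible for a small enough constant $\varepsilon$.

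We conclude that $\mathrm{OPT}\ge\varepsilon/(2c+4)$. Since $K=\Theta(M)$, both lower bounds follow. ∎

### A.4 Proof of Proposition 2

Fix a snapshot and omit $t$ from volumes and discrepancies. We first show that any two ordered partitions satisfy

$$N_t(\mathcal S)\le2N_t(\mathcal C)+2\Delta(\mathcal S,\mathcal C).\tag{5}$$

Let $x=\mathrm{Vol}(S_i\triangle C_i)/\mathrm{Vol}(C_i)$. If $x\le1/2$, then $W(S_i)\le W(C_i)+x\mathrm{Vol}(C_i)$ and $\mathrm{Vol}(S_i)\ge\mathrm{Vol}(C_i)/2$. If $x>1/2$, then $\phi(S_i)\le1<2x$. Summing over $i$ proves (5).

**Construction.** Use the inner product $\langle f,g\rangle=\sum_vd_vf_vg_v$. Let $f_1,\dots,f_c$ be the first orthonormal eigenfunctions of $I-D^{-1}A$, let $P$ project onto their span, and put $F_v=(f_1(v),\dots,f_c(v))$.

For every choice of $c$ seed clients, assign each client to a nearest seed in this embedding. Discard outcomes with an empty part, and add one arbitrary partition. Let $\mathcal C$ be the candidate with the smallest $N_t$.

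**Cost of $\mathcal C$.** Fix $\mathcal B$ and put $\varepsilon=N_t(\mathcal B)$, $a_i=\mathrm{Vol}(B_i)$ and $g_i=\mathbf 1_{B_i}/\sqrt{a_i}$. Since $\mathcal E(g_i)=\phi(B_i)$, Assumption 2 gives

$$\sum_i\|(I-P)g_i\|^2\le\varepsilon/\gamma.\tag{6}$$

We claim that

$$N_t(\mathcal C)\le\varepsilon':=128c\,\varepsilon/\gamma.\tag{7}$$

This is immediate if $\varepsilon>\gamma/128$, so assume otherwise.

The singular values $s_i\in[0,1]$ of the matrix $(\langle f_i,g_j\rangle)$ satisfy $\sum_i(1-s_i^2)\le\varepsilon/\gamma$. Rotating the $f_i$ preserves distances in the embedding. After rotation by the polar factor,

$$\sum_i\sum_{v\in B_i}d_v\|F_v-z_i\|^2=\sum_i\|f_i-g_i\|^2=2\sum_i(1-s_i)\le\frac{2\varepsilon}\gamma\le\frac1{64},$$

where $z_i=\mathbf e_i/\sqrt{a_i}$. So each $B_i$ contains a seed $u_i$ with $\|F_{u_i}-z_i\|\le1/(8\sqrt{a_i})$.

Let $\mathcal S$ be the labeling produced by these seeds, and put $\ell_{ij}=\|z_i-z_j\|=(1/a_i+1/a_j)^{1/2}$. If $v\in B_i$ is assigned to $j\ne i$, then

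$$\|F_v-F_{u_i}\|\ge\tfrac12\|F_{u_i}-F_{u_j}\|\ge\tfrac38\ell_{ij},$$

so $\|F_v-z_i\|\ge\ell_{ij}/4$. This client contributes $d_v\ell_{ij}^2$ to $\Delta(\mathcal S,\mathcal B)$. Hence $\Delta(\mathcal S,\mathcal B)\le32\varepsilon/\gamma\le1/4$. In particular $\mathcal S$ has no empty part, and (5) gives $N_t(\mathcal S)\le66\varepsilon/\gamma$. This proves (7), and with it the first inequality of the proposition.

**Closeness of $\mathcal B$ and $\mathcal C$.** For the second inequality we may assume $\Gamma\varepsilon\le1$, that is, $\varepsilon'\le\gamma/16$.

Let $\Pi_{\mathcal B}$ and $\Pi_{\mathcal C}$ project onto the spans of the respective indicators. By (6), applied to both partitions, each has squared Hilbert–Schmidt distance at most $2\varepsilon'/\gamma$ from $P$. Put $a'_j=\mathrm{Vol}(C_j)$ and $m_{ij}=\mathrm{Vol}(B_i\cap C_j)$. Then

$$\zeta:=c-\sum_{i,j}\frac{m_{ij}^2}{a_ia'_j}=\tfrac12\|\Pi_{\mathcal B}-\Pi_{\mathcal C}\|_{\rm HS}^2\le\frac{4\varepsilon'}\gamma\le\frac14 .$$

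Define

$$\zeta_j=1-\sum_i\frac{m_{ij}^2}{a_ia'_j},\qquad \zeta'_i=1-\sum_j\frac{m_{ij}^2}{a_ia'_j}.$$

Both families are nonnegative and sum to $\zeta$. Since $\sum_im_{ij}/a'_j=1$, each $j$ has an index $i=I(j)$ with $m_{ij}\ge(1-\zeta_j)a_i$. Likewise, each $i$ has an index $j=J(i)$ with $m_{ij}\ge(1-\zeta'_i)a'_j$. These fractions are at least $3/4$, so $I$ and $J$ are bijections.

Suppose $j=J(i)$ and $i'=I(j)\ne i$. Then

$$a_{i'}\le\tfrac43m_{i'j}\le\tfrac13a'_j\le\tfrac49a_i .$$

Volumes would thus decrease strictly around any nontrivial cycle of $I\circ J$. Hence $I\circ J$ is the identity, and we can order $\mathcal C$ so that $I$ and $J$ are both the identity. Using $a_j\le\frac43a'_j$, we obtain

$$\Delta(\mathcal B,\mathcal C)\le\sum_j\big(\zeta'_j+\tfrac43\zeta_j\big)\le3\zeta\le12\varepsilon'/\gamma\le\Gamma\varepsilon .$$

**Proof of (2).** If $\mathcal S$ has an empty part, then $\Psi(\mathcal S)=1$, and any partition has $N\le c$. Otherwise, use $N_t\le c$ when $\psi_t(\mathcal S)=1$, and use (5) when $\psi_t(\mathcal S)<1$. In both cases $N_t(\mathcal S)\le2N_t(\mathcal C^t)+c\,\psi_t(\mathcal S)$. Average over $t$ and apply the first inequality to an optimal partition. ∎

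### A.5 Proof of Proposition 3

If client $v$ has label $\ell(v)$, then $\Delta_t=\sum_vw_t(v,\ell(v))$ for known weights $w_t\ge0$. Solve the linear program

$$\min\ \sum_{t\in\mathcal T}\Big(z_t+\sum_{v,i}w_t(v,i)\,(x_{vi}-z_t)_+\Big)$$

over $z_t\in[0,1]$ and probability vectors $(x_{vi})_{i\in[c]}$. Any labeling, with each $z_t\in\{0,1\}$ chosen optimally, has value $\sum_t\min\{1,\Delta_t\}$. So the program is a relaxation.

Choose $\ell(v)$ with $x_{v,\ell(v)}\ge1/c$. If $z_t\ge1/(2c)$, the term of snapshot $t$ is at least $1/(2c)$. Otherwise it is at least $\Delta_t/(2c)$. ∎

### A.6 Proof of Theorem 3

Let $\mathcal B$ be optimal. Put $\xi_t=\Gamma N_t(\mathcal B)$, $R=\sqrt{K/r}$ and $\Lambda=\ln(8cT)$. Call $t$ *good* if $\xi_t\le1/(8r)$. For good $t$, use Proposition 2 to order $\mathcal C^t$ so that $\Delta_t(\mathcal B,\mathcal C^t)\le\xi_t$.

**The distributions are accurate and spread out.** Fix a good $t$ and an index $i$. Write $B=B_i$, $C=C_i^t$, $p=p_{t,C}$ and $a=A^t(C,C)$. We claim that

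$$p(C\setminus B)\le2r\xi_t,\qquad \max_vp(v)\le2R/|B|.\tag{8}$$

Since $\phi_t(C)\le\xi_t\le1/2$, we have $\mathrm{Vol}^t(C)\le2a$. Degrees are at least one, so

$$|B\triangle C|\le\mathrm{Vol}^t(B\triangle C)\le2\xi_ta .$$

Suppose $a\ge r|C|$. Then $p(C\setminus B)\le\mathrm{Vol}^t(C\setminus B)/a\le2\xi_t$. Also $|B|\le a/r+2\xi_ta\le2a/r$. By (1),

$$p(v)\le\frac1{\sqrt a}\le\sqrt{\frac2{r|B|}}\le\frac{2R}{|B|}.$$

Suppose instead that $a<r|C|$. Then $|B\triangle C|\le2r\xi_t|C|\le|C|/4$. As $p$ is uniform, $p(C\setminus B)\le2r\xi_t$ and $p(v)\le2/|B|\le2R/|B|$. This proves (8).

**Most snapshots have correct representatives.** The representative of $C$ has law $p_{t,C}$, and $\min_{v\in C}E_v/p_{t,C}(v)$ is a rate-one exponential variable.

Call $t$ *faithful* if it is good and the representative of $C_i^t$ lies in $B_i$ for every $i$. A good snapshot is unfaithful with probability at most $2cr\xi_t$, by (8). A snapshot that is not good has $1<8r\xi_t\le4cr\xi_t$. So the expected number of unfaithful snapshots is at most $4cr\Gamma T\cdot\mathrm{OPT}$.

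**Correct representatives lie in a small set.** Define

$$H=\bigcup_{i=1}^c\{v\in B_i:\ E_v\le2R\Lambda/|B_i|\}.$$

Then $\mathbb E|H|\le2cR\Lambda$. By Markov's inequality and a union bound, each of the following events has probability at least $7/8$:

- $|H|\le16cR\Lambda$;
- at most $32cr\Gamma T\cdot\mathrm{OPT}$ snapshots are unfaithful;
- all $cT$ minima $\min_{v\in C}E_v/p_{t,C}(v)$ are at most $\Lambda$.

Assume all three hold. If $t$ is faithful, the representative $v$ of $C_i^t$ lies in $B_i$ and satisfies $E_v\le\Lambda p_{t,C_i^t}(v)\le2R\Lambda/|B_i|$. Hence $v\in H$.

**Conclusion.** The algorithm tries $H$ with the labels given by $\mathcal B$. For this guess, every faithful snapshot belongs to $\mathcal T$ and receives the ordering fixed above. Therefore

$$\sum_{t\in\mathcal T}\min\{1,\Delta_t(\mathcal B,\mathcal C^t)\}+(T-|\mathcal T|)\le\sum_t\xi_t+32cr\Gamma T\cdot\mathrm{OPT}\le33cr\Gamma T\cdot\mathrm{OPT}.$$

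Proposition 3 gives a labeling with $\Psi\le66c^2r\Gamma\cdot\mathrm{OPT}$. By (2), its value is at most $68c^3r\Gamma\cdot\mathrm{OPT}$. There are at most $(cK+1)^{16cR\Lambda}$ guesses, and each takes polynomial time. ∎

### A.7 Proof of Theorem 4

We use the following result of [19]. For a weighted 2CNF formula on $n$ variables, the minimum violated weight can be approximated within $O(\sqrt{\log n})$ in randomized polynomial time.

Use one Boolean variable for the label of each client. For each snapshot $t$, use variables $s_{t,1},s_{t,2}$, one for each ordering of $\mathcal C^t$. Include these clauses:

- $s_{t,1}\vee s_{t,2}$, with weight $1$;
- for every $v$ and $k\in\{1,2\}$, the clause "$s_{t,k}$ implies that $v$ has the label of its cluster in ordering $k$", with weight $d_v^t\big(1/\mathrm{Vol}^t(C^t_1)+1/\mathrm{Vol}^t(C^t_2)\big)$.

For a fixed labeling $\mathcal S$, the least violated weight is exactly $T\Psi(\mathcal S)$. The optimum is thus at most $T\Gamma\cdot\mathrm{OPT}$, by Proposition 2. There are $K+2T$ variables, so (2) completes the proof. ∎

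### A.8 Proof of Theorem 5

We use Räcke's theorem [20] in the following form. Given a weighted graph on $V$ with cut function $W$, one can compute in polynomial time a distribution over polynomially many weighted trees whose nodes include $V$. Let $W_Q(S)$ be the least weight of edges separating $S$ from $V\setminus S$ in the tree $Q$. Then, for all $S$,

$$W_Q(S)\ge W(S)\ \text{ for every }Q,\qquad \mathbb E\,W_Q(S)\le O(\log K)\,W(S).$$

Put $R=\sqrt{K/r}$ and $\Lambda=32\ln(8KT)$. If $X$ is a sum of independent variables in $[0,1/\Lambda]$, the Chernoff bounds give

$$\mathbb EX\ge\mu\ \Rightarrow\ \Pr[X\le\mu/2]\le e^{-\Lambda\mu/8},\qquad \mathbb EX\le\mu\ \Rightarrow\ \Pr[X\ge2\mu]\le e^{-\Lambda\mu/3}.\tag{9}$$

Let $\mathcal B=(B_1,B_2)$ be a best persistent partition. The algorithm enumerates all guesses described below, starting with $b_i=|B_i|$, and returns the best candidate. We analyze the correct guesses.

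**Step 1: Estimating the volumes.** Fix a side $B$ of size $b$. For each $t$ and each $a\in\{rb,2rb,4rb,\dots\}$ with $a\le K^2$, define

$$\omega_{t,a}(v)=\min\{d_v^t,\sqrt a\}/a\le R/b .$$

Suppose $a\le a^*:=A^t(B,B)$. By (1), $\min\{d_v^t,\sqrt a\}\ge A^t(v,B)\sqrt{a/a^*}$. Summing over $v\in B$ gives $\omega_{t,a}(B)\ge1$.

Sample $s=\lceil\Lambda R\rceil$ independent uniform members of $B$. Estimate $\omega_{t,a}(B)$ by $b/s$ times the sample sum. Each term of this estimate is at most $1/\Lambda$, and there are at most $2KT$ pairs $(t,a)$. By (9), some sample has both of the following properties for all pairs:

- the estimate exceeds $1/2$ whenever $\omega_{t,a}(B)\ge1$;
- the estimate is below $1/2$ whenever $\omega_{t,a}(B)\le1/4$.

Guess such a sample. Let $a_t$ be the largest $a$ whose estimate is at least $1/2$, and put $\omega_t=\omega_{t,a_t}$. If no such $a$ exists, put $a_t=b$ and $\omega_t\equiv1/b$.

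If $A^t(B,B)\ge rb$, then $a_t\ge A^t(B,B)/2$. Otherwise $A^t(B,B)<rb\le ra_t$. Persistence gives $\mathrm{Vol}^t(B)\le2A^t(B,B)$. Doing this for both sides, we obtain numbers $a_t^i$ and weights $\omega_t^i$ with

$$\mathrm{Vol}^t(B_i)\le4ra_t^i,\qquad \omega_t^i(B_i)\ge\tfrac14,\qquad \omega_t^i(v)\le\min\{R/b_i,\ d_v^t/a_t^i\}.\tag{10}$$

**Step 2: Passing to one tree.** Let $\bar W$ be the cut function of the graph

$$\frac1T\sum_t\Big(\frac1{a_t^1}+\frac1{a_t^2}\Big)A^t .$$

By (10), $\bar W(B_1)\le4rN(\mathcal B)$. Also by (10), a labeling $(S_1,S_2)$ with

$$\omega_t^i(S_i)\ge\tfrac18\quad\text{for all }t,i\tag{11}$$

has nonempty parts and value $N\le8\bar W(S_1)$.

Apply Räcke's theorem to $\bar W$, and guess a tree $Q$ with $W_Q(B_1)\le O(r\log K)N(\mathcal B)$. Extend $\mathcal B$ to a two-coloring of $Q$ whose cut has weight $W_Q(B_1)$.

**Step 3: Splitting the tree.** Give each member of $B_i$ mass $1/b_i$, so that the total mass is $2$. Put $\tau=1/(\Lambda R)$. Root the tree. Repeatedly choose a deepest node whose remaining subtree has mass greater than $\tau$, add that node to a set $Z$, and set its subtree aside. This gives $|Z|\le2\Lambda R$, and each component of $Q-Z$ has mass at most $\tau$. Guess $Z$ and its colors.

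Call a coloring of a component *admissible* if it gives color $i$ to at most $\tau b_i$ clients, for $i=1,2$. The coloring from Step 2 is admissible on every component. By (10), an admissible coloring contributes at most $1/\Lambda$ to each $\omega_t^i(S_i)$.

**Step 4: Rounding.** Choose a distribution over admissible colorings for each component. Minimize the expected weight of cut tree edges, subject to $\mathbb E\,\omega_t^i(S_i)\ge1/4$ for all $t,i$. This linear program is feasible, with value at most $W_Q(B_1)$.

The program has polynomially many constraints. Separation for its dual asks for an admissible coloring of one component that minimizes a tree cut plus a sum of costs on nodes. Dynamic programming solves this in polynomial time by recording the color of the current node and the number of clients of color $1$ below it. The ellipsoid method [27] therefore finds an optimal solution of polynomial support.

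Sample the components independently. The fixed contribution of $Z$ to $\omega_t^i(S_i)$ can be split into constants of size at most $1/\Lambda$, so (9) applies. It shows that (11) fails with probability at most $2Te^{-\Lambda/32}\le1/8$. By Markov's inequality, the tree cut exceeds $4W_Q(B_1)$ with probability at most $1/4$. When neither failure occurs,

$$N(S_1,S_2)\le8\bar W(S_1)\le32\,W_Q(B_1)\le O(r\log K)\,N(\mathcal B).$$

There are $K^{O(\Lambda R)}$ guesses, and each takes polynomial time. ∎
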